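\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Topological entropy of large interconnected time-varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the topological entropy of a large interconnected system is bounded by the entropies of its subsystems.
We consider smooth time-varying subsystems from a finite family, evolving on a compact invariant set and coupled through weighted averages of pairwise interactions.
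The weights may vary arbitrarily in time, and the coupling need not be weak.
We prove that the entropy of the interconnection is at most the sum of the worst-case entropies of the subsystems under external inputs, plus an error.
The error per subsystem tends to zero with the sum of squared weights per subsystem, uniformly in the size and the graph of the network.
For constant symmetric weights without self-loops, this condition on the weights is also necessary for the bound to hold for every smooth subsystem.
The bound fails under any finite order of smoothness, and for interactions that are not pairwise.
It implies that the entropy per oscillator of a Kuramoto network with bounded frequencies and fixed, degree-normalized coupling tends to zero as the degrees grow, even where bounds based on linearization do not.
\end{abstract}

\section{Introduction}\label{sec:intro}
Topological entropy measures how fast the number of trajectories that can be told apart at a given precision grows with the time horizon.
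It goes back to Adler et al.\ \cite{AKM}, and we use it in the metric form of Bowen \cite{Bowen}.
Kolyada and Snoha \cite{KS} carried it over to time-varying dynamics.
In control theory, entropy notions of this kind govern the data rates needed for estimation over digital channels \cite{Savkin,LM}.

For a system assembled from many subsystems, one would like to bound the entropy by examining one subsystem at a time.
Kawan and Delvenne \cite{KD} studied this question for invariance entropy.
For topological entropy, the available network bounds rest on linearization.
Matveev et al.\ \cite{MPPF} used dissipation inequalities for the linearized subsystems.
Liberzon \cite{Lib} used the spectral abscissa of a Metzler matrix that bounds the Jacobian blocks, and Yang and Liberzon \cite{YL} extended this approach to time-varying systems.
When singular-value estimates are optimized over Riemannian metrics, they converge to the restoration entropy \cite{KMP}, which can be much larger than the topological entropy.
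On a compact invariant set, an exponentially unstable equilibrium makes the former positive and may contribute nothing to the latter.

Yang and Liberzon \cite{YL} raise the question of when the entropies of the subsystems themselves control the entropy of an interconnection.
Some restriction is unavoidable.
A scalar system with bounded velocity on a compact interval has zero entropy under every input, yet two such systems in feedback can be chaotic.

Mean-field theory suggests a candidate restriction.
A subsystem with many neighbors has little influence on its own input, so it should behave like a time-varying system driven by an external signal.
Rigorous versions of this idea, such as \cite{Dob,JPS}, describe the distribution of states on a bounded time interval as the network grows.
They do not bound the entropy, which is defined for a fixed network by sending the horizon to infinity and then the resolution to zero.
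Over such horizons, even the weakest link can have an effect of order one.
Whether chaos in globally coupled systems grows in proportion to their size has been investigated numerically and heuristically in \cite{PMT,TCGPT}.

The limit of vanishing resolution is the subject of Yomdin's theory \cite{Yomdin,Buzzi}.
For a $C^r$ system of dimension $n$ with expansion rate $\lambda$, the entropy hidden below the resolution $\eps$ is at most $n\lambda/r+o(1)$ as $\eps\to0$.
Rates of convergence were obtained in \cite{BLY,BN}.
These estimates use parametrizations of semialgebraic sets, and the resolution at which they take effect depends on the dimension.

In this paper we show that the mean-field picture does bound the topological entropy, at any coupling strength.
For constant symmetric weights without self-loops, we determine exactly which networks admit such a bound.

Section~\ref{sec:pre} defines the entropy of a subsystem with inputs.
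In Section~\ref{sec:tv}, we bound the entropy of a general time-varying system below a resolution that is independent of the dimension.
Section~\ref{sec:inter} contains the main results.
For $m$ smooth subsystems from a finite family, coupled pairwise with weights $w_{ij}$ on a compact invariant set, the entropy is at most the sum of the subsystem entropies plus $o(m)$ whenever $\sum_{i,j}w_{ij}^2=o(m)$.
The converse is stated there as well.
For regular undirected graphs with equal weights, it shows that the bound holds for all smooth subsystems if and only if the degree tends to infinity.
Section~\ref{sec:nec} shows that smoothness and pairwise coupling are both needed.
Section~\ref{sec:eg} treats Kuramoto oscillators.
Section~\ref{sec:proof} and the appendix contain the proofs, and Section~\ref{sec:end} lists open questions.

\emph{Notations:}
We write $|\cdot|$ for the maximum norm and $|\cdot|_p$ for the $p$-norm.
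Distances, diameters, the norm $\|\cdot\|$ of linear and multilinear maps, and the matrix measure $\mu(A):=\lim_{t\searrow0}(\|I+tA\|-1)/t$ all refer to the maximum norm.
Let $B^M:=[-1,1]^M$.
For an index set $I$, let $y_I$ and $A_I$ denote the corresponding entries of a vector $y$ and rows of a matrix $A$.
Logarithms are natural, and $\log^+s:=\max\{\log s,0\}$.

\section{Preliminaries}\label{sec:pre}
Consider the system
\begin{equation}\label{eq:tv}
\dot x=f(t,x),\qquad t\ge t_0,
\end{equation}
with $x\in\R^n$, where $f$ is measurable in $t$ and solutions are understood in the sense of Carath\'eodory.
Let $\xi(t,s,x)$ be the solution at time $t$ that equals $x$ at time $s$.
We fix a nonempty compact initial set $K$, and assume that the solutions starting from $K$ at time $t_0$ exist and are unique for all $t\ge t_0$.

\subsection{Entropy definition}
The \emph{$T$-diameter} of $E\subset K$ is the supremum of $\diam\xi(t,t_0,E)$ over $t\in[t_0,t_0+T]$.
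Let $N(f,t_0,\eps,T,K)$ be the least number of sets of $T$-diameter at most $\eps$ that cover $K$.
The entropy at resolution $\eps$ and the \emph{topological entropy} are
\[
h_\eps(f,t_0,K):=\limsup_{T\to\infty}\frac1T\log N(f,t_0,\eps,T,K),\qquad
h(f,t_0,K):=\lim_{\eps\searrow0}h_\eps(f,t_0,K).
\]
This agrees with the definition by spanning sets in \cite{YL}, since passing between radii and diameters changes $\eps$ by a factor of at most two.
We do not require $K$ to have interior points.

\subsection{Smoothness bounds}
Let $r\ge3$ be an integer, $a>0$, and $R\ge1$.
A function $\phi(t,v)$ is \emph{$(r,a,R)$-bounded near} a family of sets $K_t$ if, whenever $t\ge t_0$ and $\dist(v,K_t)<1/R$, it is $C^r$ in $v$ and
\begin{equation}\label{eq:smooth}
\|D_v^l\phi(t,v)\|\le l!\,aR^{l-1},\qquad 1\le l\le r.
\end{equation}
Because we use the maximum norm, these bounds are preserved by convex combinations, by composition with coordinate projections, and by stacking functions into a vector.
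They therefore pass from subsystems to networks of any size.

\subsection{Subsystems with inputs}\label{ssec:sub}
Fix a nonempty compact set $X\subset\R^k$.
Consider a function $g(t,y,z)\in\R^k$, measurable in $t$, where $y$ is the state of a subsystem and $z$ is the state of a neighbor.
An \emph{input} is a measurable family $\nu=(\nu(t))_{t\ge t_0}$ of probability measures on $X$.
It gives the time-varying system
\begin{equation}\label{eq:driven}
\dot y=g^\nu(t,y):=\int_X g(t,y,z)\,\nu(t)(dz).
\end{equation}
We call $g$ a \emph{$C^r$ subsystem} if, for some $a$, $b$, and $R$,
\begin{itemize}
\item $|g|\le b$ on $[t_0,\infty)\times X\times X$, and $g$ is $(r,a,R)$-bounded near $X\times X$ as a function of $(y,z)$;
\item $X$ is forward invariant for \eqref{eq:driven}, for every input and initial time.
\end{itemize}
It is \emph{smooth} if this holds for every $r$, with $a$ fixed and $R$ depending on $r$.

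For example, let $\dot y=\phi(t,y)$ be $C^\infty$ and periodic in $t$, with a convex compact forward-invariant set $X$.
Then $g(t,y,z)=\phi(t,y)+\kappa(z-y)$ is a smooth subsystem for every $\kappa\ge0$.
In this case, \eqref{eq:driven} reads $\dot y=\phi(t,y)+\kappa(u(t)-y)$ with $u(t)\in X$.

Define
\[
\bar N(g,\eps,L):=\sup_{s\ge t_0,\ \nu}N(g^\nu,s,\eps,L,X),\qquad
\bar h(g):=\lim_{\eps\searrow0}\lim_{L\to\infty}\frac1L\log\bar N(g,\eps,L).
\]
The number $\bar N$ is finite by Gr\"onwall's inequality.
It is nondecreasing and submultiplicative in $L$ by forward invariance, so the inner limit exists.
We call $\bar h(g)$ the \emph{subsystem entropy}.
The supremum over inputs is taken after the trajectories are counted, so the information carried by the input is not included.
The following two lemmas are proved in Appendix~\ref{apx:sub}.

\begin{lem}\label{lem:periodic}
If a $C^r$ subsystem $g$ is time-invariant or periodic in $t$, then $\bar h(g)=\sup_\nu h(g^\nu,t_0,X)$.
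\end{lem}

\begin{lem}\label{lem:scalar}
If $X$ is an interval or a circle, then every $C^r$ subsystem satisfies $\bar N(g,\eps,L)\le CL/\eps^2$ for $L\ge1$ and $0<\eps\le1$, where $C$ depends only on $X$ and $b$.
In particular, $\bar h(g)=0$.
\end{lem}

\section{Entropy of high-dimensional time-varying systems}\label{sec:tv}
The first result shows that one resolution suffices to approximate the entropy per state variable, regardless of the number of variables.
It is proved in Section~\ref{ssec:pf-tail}.

\begin{thm}\label{thm:tail}
Suppose that $f$ is $(r,a,R)$-bounded near the reachable sets $\xi(t,t_0,K)$.
Let $\lambda\in[0,a]$ satisfy $\mu(D_xf(t,v))\le\lambda$ for all $t\ge t_0$ and $v\in\xi(t,t_0,K)$.
Then, for $0<\eps\le(8R)^{-14}$,
\begin{equation}\label{eq:tail}
h(f,t_0,K)\le h_\eps(f,t_0,K)+n\left(\frac{4\lambda}{r}+\frac{C_0\,a\log r}{\log(1/\eps)}\right),
\end{equation}
where $C_0$ is an absolute constant.
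\end{thm}

The choice $\lambda=a$ is always allowed.
Bounds based on matrix measures, such as \cite[Th.~1]{YL}, have the form $n\lambda$.
By \eqref{eq:tail}, at most about a fraction $4/r$ of this amount lies below a small fixed resolution.

\begin{rmk}\label{rmk:analytic}
For a fixed time-invariant system on a compact manifold, the factor $4$ can be removed in the limit $\eps\to0$ \cite{Yomdin,Buzzi}.
What we need from \eqref{eq:tail} is its uniformity in $n$.
If one value of $R$ works for all $r$, then taking $r=\lceil\log(1/\eps)\rceil$ gives
\[
h(f,t_0,K)\le h_\eps(f,t_0,K)+C\,an\,\frac{\log\log(1/\eps)}{\log(1/\eps)}
\]
with an absolute constant $C$.
This is the rate proved for analytic maps in \cite[Th.~5]{BN}, here with linear dependence on the dimension.
\end{rmk}

\section{Entropy of interconnected systems}\label{sec:inter}
Let $g_1,\dots,g_m$ be subsystems on $X$.
We consider the interconnection
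\begin{equation}\label{eq:net}
\dot x_i=\sum_{j=1}^m w_{ij}(t)\,g_i(t,x_i,x_j)+w_{i0}(t)\,g_i^{\nu_i}(t,x_i),\qquad i\in\{1,\dots,m\}.
\end{equation}
The weights are measurable and nonnegative, with $\sum_{j=0}^m w_{ij}(t)=1$, and the $\nu_i$ are given exogenous inputs.
The interconnection is \emph{closed} if all $w_{i0}$ vanish.
We write $f$ for the right-hand side of \eqref{eq:net}, so that $n=km$.
The set $X^m$ is forward invariant.%
\footnote{Delay the last argument $x_j$ in each term by $\tau>0$, extending it as a constant before $t_0$.
Each component then solves a system of the form \eqref{eq:driven} and stays in $X$.
These trajectories are uniformly Lipschitz, and a subsequence converges to the solution of \eqref{eq:net} as $\tau\to0$.}
If all $g_i$ are $(r,a,R)$-bounded near $X\times X$, then $f$ is $(r,a,R)$-bounded near $X^m$.

The network enters our bounds only through its \emph{concentration}
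\begin{equation}\label{eq:q}
q:=\limsup_{T\to\infty}\frac1{mT}\int_{t_0}^{t_0+T}\sum_{i,j=1}^m w_{ij}(t)^2\,dt\in[0,1].
\end{equation}
If each subsystem gives equal weights to at least $d$ neighbors at each time, then $q\le1/d$.
In a closed interconnection, each subsystem receives total weight one from the network, however small $q$ is.
The condition $q\to0$ is the analogue of the mean-field condition of Basak and Mukherjee \cite{BM} for spin systems.

The following theorem is our main result.
It is proved in Section~\ref{ssec:pf-main}.

\begin{thm}\label{thm:main}
Let $\mathcal G$ be a finite family of smooth subsystems on $X$.
For each $\eta>0$, there exists $\delta>0$, depending only on $\mathcal G$, $X$, and $\eta$, such that every interconnection \eqref{eq:net} with $g_1,\dots,g_m\in\mathcal G$ and $q\le\delta$ satisfies
\begin{equation}\label{eq:main}
h(f,t_0,X^m)\le\sum_{i=1}^m\bar h(g_i)+\eta m.
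\end{equation}
If the members of $\mathcal G$ are only $C^r$ subsystems, with a common constant $a$ in \eqref{eq:smooth}, the same holds with $4kam/r$ added to the right-hand side.
\end{thm}

No stability or hyperbolicity is assumed.
For identical periodic subsystems, the theorem reduces the worst case over all networks of small concentration to a problem about a single $k$-dimensional time-varying system.

\begin{cor}\label{cor:exact}
Let $g$ be a smooth subsystem that is time-invariant or periodic in $t$.
Then
\[
\lim_{\delta\searrow0}\ \sup\frac{h(f,t_0,X^m)}{m}=\sup_\nu h(g^\nu,t_0,X),
\]
where the supremum on the left is over all $m$ and all interconnections \eqref{eq:net} of $m$ copies of $g$ with $q\le\delta$, exogenous inputs being allowed.
\end{cor}

\begin{proof}
Theorem~\ref{thm:main} and Lemma~\ref{lem:periodic} give one inequality.
For the other, take $w_{i0}=1$ and $\nu_i=\nu$ for all $i$.
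Then $q=0$, and \eqref{eq:net} is the $m$-fold product of \eqref{eq:driven}, whose entropy is $m\,h(g^\nu,t_0,X)$.
\end{proof}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:tail} and the next estimate, which does not require a finite family.

\begin{prop}\label{prop:sample}
Let $g_1,\dots,g_m$ be $C^r$ subsystems with common constants $a$, $b$, and $R$.
For all $L\ge1$ and $0<\eps<1/R$, the interconnection \eqref{eq:net} satisfies
\begin{equation}\label{eq:sample}
h_{3\eps}(f,t_0,X^m)\le\sum_{i=1}^m\frac{\log\bigl(4\bar N(g_i,\eps,L)\bigr)}{L}+C_1m\,\frac{e^{3aL}}{\eps^2}\,q^{1/3},
\end{equation}
where $C_1$ depends only on $a$, $b$, $k$, and $X$.
\end{prop}

For symmetric networks, the hypothesis of Theorem~\ref{thm:main} cannot be relaxed.
The proof is in Section~\ref{ssec:pf-lower}.

\begin{thm}\label{thm:iff}
Let $W_1,W_2,\dots$ be symmetric stochastic matrices with zero diagonals, of sizes $m_1,m_2,\dots$.
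Let $q_l$ be the concentration of $W_l$, and let $H_l(g)$ be the entropy on $X^{m_l}$ of the closed interconnection of copies of $g$ with constant weights $W_l$.
The following are equivalent:
\begin{enumerate}
\item[(i)] $q_l\to0$;
\item[(ii)] $\limsup_{l\to\infty}H_l(g)/m_l\le\bar h(g)$ for every $X$ and every smooth subsystem $g$ on $X$;
\item[(iii)] $H_l(g)/m_l\to0$ for every smooth time-periodic subsystem $g$ on an interval.
\end{enumerate}
\end{thm}

\section{Necessity of smoothness and pairwise coupling}\label{sec:nec}
The two results of this section are proved in Section~\ref{ssec:pf-lower}.
The first shows that the term of order $m/r$ in Theorem~\ref{thm:main} is needed.

\begin{prop}\label{prop:finite}
For each $r\ge3$, there is a $C^r$ subsystem $g$ on an interval, with $\bar h(g)=0$ and with $a$ independent of $r$, that has the following property.
For every $m$ divisible by $4$, some closed interconnection of $m$ copies of $g$, with constant symmetric weights and $q\le2/m$, has entropy at least $m/(8r+8)$.
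\end{prop}

For a complete graph with equal weights, the off-diagonal Jacobian blocks of \eqref{eq:net} have norm $O(1/m)$.
The second result shows that this property of the interconnection matrix of \cite{YL} does not suffice for \eqref{eq:main}, even with uniform bounds on all derivatives.

\begin{prop}\label{prop:code}
For each even $m$, there is a time-periodic system \eqref{eq:tv} on $\R^m$ that leaves $K=[-1,2]^m$ invariant and satisfies $h(f,0,K)\ge m/32$.
On $[-2,3]^m$, it obeys
\[
|f|\le b,\qquad \|D_x^lf\|\le b_l\quad(l\ge1),\qquad |\partial f_i/\partial x_j|\le b/m\quad(i\ne j),
\]
with constants $b,b_1,b_2,\dots$ independent of $m$.
\end{prop}

Each scalar subsystem of this system has zero entropy when the other states are replaced by arbitrary signals in $[-1,2]$, by the proof of Lemma~\ref{lem:scalar}.

\section{Illustration}\label{sec:eg}
\begin{eg}
Consider the Kuramoto network
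\[
\dot\vartheta_i=\omega_i(t)+\kappa\sum_{j=1}^m w_{ij}(t)\sin(\vartheta_j-\vartheta_i),\qquad \vartheta_i\in\R/2\pi\Z,
\]
with $\kappa\in\R$ and $|\omega_i(t)|\le\Omega$.
Suppose that at each time every oscillator gives equal weights, summing to one, to at least $d$ neighbors.
The graph may be directed and may change arbitrarily.
We claim that the entropy $h$ on the whole torus satisfies
\begin{equation}\label{eq:kuramoto}
\frac hm\le C\sqrt{\frac{\log\log d}{\log d}}\qquad\forall\,d\ge d_0,
\end{equation}
where $C$ and $d_0$ depend only on $\kappa$ and $\Omega$.

To see this, let $X$ be the unit circle in $\R^2$ and
\[
g_i(t,y,z)=\bigl(\omega_i(t)+\kappa(y_1z_2-y_2z_1)\bigr)(-y_2,y_1).
\]
These are polynomials of degree at most three with bounded coefficients, so \eqref{eq:smooth} holds for all $r$ with $R=1$ and a common $a$.
For $L\ge1$ and small $\eps$, Lemma~\ref{lem:scalar}, Remark~\ref{rmk:analytic}, and Proposition~\ref{prop:sample} give
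\[
\frac hm\le C\left(\frac{\log(L/\eps)}{L}+\frac{e^{3aL}}{\eps^2d^{1/3}}+\frac{\log\log(1/\eps)}{\log(1/\eps)}\right).
\]
Take $L=(\log d)/(18a)$ and $\log(1/\eps)=\sqrt{L\log L}$.
The middle term is exponentially small in $L$, and the other two are $O(\sqrt{(\log L)/L})$.
This proves \eqref{eq:kuramoto}.

For comparison, let $\omega_i=0$, $\kappa>0$, and $w_{ij}=1/m$, with $m\ge8$ divisible by $4$.
There is an equilibrium with $m/4$ phases equal to $\pi$ and the others equal to $0$.
Every nonzero vector supported on the first group with zero sum is an eigenvector of the Jacobian with eigenvalue $\kappa/2$.
The sum of the unstable eigenvalues is therefore at least $\kappa(m-4)/8$.
The upper bounds in \cite{Lib,YL} and the restoration entropy \cite{KMP} all dominate this sum.
They grow at least linearly in $m$, whereas $h=o(m)$ by \eqref{eq:kuramoto}.
\end{eg}

\section{Proofs of main results}\label{sec:proof}
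To prove Theorem~\ref{thm:tail}, we regard a sampled trajectory as one solution of a large system of equations, as Gromov did for holomorphic maps \cite{Gromov}.
Covering estimates whose dimension grows with the horizon also appear in the recent work \cite{DN} on symbolic extensions.
We refine the resolution in stages.
The cost of each stage is controlled by the number of small singular values of the linearized equations.
A determinant bound makes these costs summable, in the spirit of Craig and Simon's use of the Thouless formula \cite{CS}.

\subsection{Covering approximate solutions}
For $A\in\R^{M'\times M}$ with $1\le M'\le M$ and for $\sigma>0$, let $\nul_\sigma(A)$ be $M$ minus the number of singular values of $A$ that are at least $\sigma$.
By the min-max principle, it is the largest dimension of a subspace whose nonzero vectors satisfy $|Au|_2<\sigma|u|_2$.

The first lemma selects equations that can be solved robustly in the maximum norm.
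It is a variant of the results on coordinate projections in \cite{MV,RV}, and is proved in Appendix~\ref{apx:cube}.

\begin{lem}\label{lem:cube}
Let $\Gamma\ge1$ and $d=\nul_\Gamma(A)$.
There is a set $I$ of rows, possibly empty, such that $A_IB^M\supset[-1,1]^I$ and $\Gamma^{M-|I|}\le18^M\Gamma^d$.
\end{lem}

We also use the following theorem of Basu, Pollack, and Roy \cite{BPR}.
Let $V\subset\R^M$ be a real algebraic set of dimension at most $p$, defined by polynomials of degree at most $r$.
Then $s$ polynomials of degree at most $r$ take at most
\begin{equation}\label{eq:bpr}
r(2r-1)^{M-1}\sum_{l=0}^{p}\binom sl4^l
\end{equation}
different sign vectors on $V$.

\begin{lem}\label{lem:refine}
Let $P:\R^M\to\R^{M'}$ be a polynomial map of degree at most $r$, and let $Z\subset\R^M$ have diameter at most $\eps$.
Let $\Gamma\ge1$, $\tau>0$, and $0<\rho\le\eps/(4\Gamma)$.
Suppose that for each $z\in Z$ there is a matrix $A_z$ such that
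\[
\nul_{2\Gamma\tau/\rho}(A_z)\le d,\qquad |P(z+u)-A_zu|\le\tau\quad\forall\,u\in\rho B^M.
\]
Then $Z$ can be covered by at most $(3200r)^M\Gamma^d$ sets of diameter at most $\eps/\Gamma$.
\end{lem}

\begin{proof}
By Sard's theorem, there is $y\in\tau B^{M'}$ such that $y_I$ is a regular value of $P_I$ for every nonempty $I$.
The set $V_I:=\{v:P_I(v)=y_I\}$ then has dimension at most $M-|I|$.
Put $V_\emptyset:=\R^M$.
Call $I$ \emph{large} if $\Gamma^{M-|I|}\le18^M\Gamma^d$.

Fix $z\in Z$.
Lemma~\ref{lem:cube}, applied to $\rho A_z/(2\tau)$, gives a large $I$ with $(A_z)_I(\rho B^M)\supset[-2\tau,2\tau]^I$.
Hence the set-valued map
\[
u\mapsto\bigl\{v\in\rho B^M:(A_zv)_I=(y-P(z+u)+A_zu)_I\bigr\}
\]
on $\rho B^M$ has nonempty convex values and a closed graph.
By Kakutani's theorem, it has a fixed point $u$, and then $z+u\in V_I$.
Thus, every point of $Z$ is within $\rho$ of $V_I\cap Q$ for some large $I$, where $Q$ is a fixed cube of side $2\eps$ containing the $\rho$-neighborhood of $Z$.

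Cut $Q$ into closed cells of side at most $\eps/(2\Gamma)$, using $s\le4\Gamma M$ hyperplanes.
Points of $Q$ with the same sign vector relative to these hyperplanes lie in a common cell.
By \eqref{eq:bpr}, the number of cells needed to cover $V_I\cap Q$ is at most
\[
(2r)^M\sum_{l=0}^{M-|I|}\frac{(16\Gamma M)^l}{l!}\le(2er)^M(16\Gamma)^{M-|I|}\le(32er)^M\,\Gamma^{M-|I|}.
\]
Summing over the at most $2^M$ large sets gives at most $(1152er)^M\Gamma^d\le(3200r)^M\Gamma^d$ cells.
Their $\rho$-neighborhoods cover $Z$ and have diameter at most $\eps/\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}\label{ssec:pf-tail}
We need a bound on the derivatives of the solution map, which is proved in Appendix~\ref{apx:flow}.

\begin{lem}\label{lem:flow}
Under the assumptions of Theorem~\ref{thm:tail}, let $s\ge t_0$, $L>0$, and $\Lambda\ge2Re^{2aL}$.
At all points at distance less than $1/\Lambda$ from $\xi(s,t_0,K)$, the map $F=\xi(s+L,s,\cdot)$ is $C^r$ and satisfies $\|D^lF\|\le l!\,\Lambda^l$ for $1\le l\le r$.
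\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
\emph{Step 1: Resolutions and sampling times.}
For $j\ge0$, define
\[
\Gamma_0:=\eps^{-1/7},\qquad\Gamma_{j+1}:=\Gamma_j^{8/7},\qquad\eps_j:=\Gamma_j^{-7}.
\]
Then $\eps_0=\eps$, $\eps_{j+1}=\eps_j/\Gamma_j$, and $\Gamma_j\ge(8R)^2$.
Let $L_0:=(\log\Gamma_0)/(4a)$, and let $L_j$ be the largest of the numbers $L_0,2L_0,4L_0,\dots$ that does not exceed $(8/7)^jL_0$.
Then
\begin{equation}\label{eq:scales}
e^{2aL_j}\le\Gamma_j^{1/2},\qquad 2Re^{2aL_j}\le\frac{\Gamma_j}4,\qquad\sum_{j\ge0}\frac1{L_j}\le\frac{16}{L_0}.
\end{equation}

Fix $J\ge1$ and $T\ge L_J$.
The \emph{times of level $j$} are the points $t_l=t_0+lL_j$ in $[t_0,t_0+T]$.
They include the times of level $j+1$.
For $x\in K$, let $z^j(x)\in\R^{M_j}$ list the states $\xi(t_l,t_0,x)$, where $M_j:=n(\lfloor T/L_j\rfloor+1)$.
This vector is a zero of the map
\[
G_j(z):=\bigl(z_{l+1}-\xi(t_{l+1},t_l,z_l)\bigr)_l\in\R^{M_j-n}.
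\]
Let $A_j(x):=DG_j(z^j(x))$.
If $\Phi$ is the transition matrix of the linearization along the trajectory from $x$, then $(A_j(x)u)_l=u_{l+1}-\Phi(t_{l+1},t_l)u_l$.
Finally, set
\[
\sigma_j:=\Gamma_j^{-(3r-2)},\qquad d_j(x):=\nul_{\sigma_j}(A_j(x)).
\]

\emph{Step 2: Small singular values.}
We claim that, for every $x\in K$,
\begin{equation}\label{eq:budget}
\sum_{j<J}d_j(x)\log\Gamma_j\le n\sum_{j<J}\log\Gamma_j+\frac{4nT}{r}\Bigl(\lambda+\frac1{L_0}\Bigr).
\end{equation}
We drop $x$ from the notation.
Extend $u\in\R^{M_j}$ to $\tilde u\in\R^{M_0}$ by assigning to each time $t$ of level $0$ the value $\Phi(t,t_l)u_l$, where $t_l$ is the last time of level $j$ not exceeding $t$.
This extension is linear and satisfies $|A_0\tilde u|_2=|A_ju|_2$ and $|\tilde u|_2\ge|u|_2$.
Therefore,
\begin{equation}\label{eq:mono}
d_j\le\nul_{\sigma_j}(A_0)=n+\#\{i:s_i<\sigma_j\},
\end{equation}
where $s_1,\dots,s_{M'}$ are the singular values of $A_0$ and $M':=M_0-n\le nT/L_0$.

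Deleting the first $n$ columns of $A_0$ leaves a triangular matrix with unit diagonal.
By the Cauchy--Binet formula, $\prod_is_i^2=\det(A_0A_0^\top)\ge1$.
By Coppel's inequality, $\|\Phi(t+L_0,t)\|\le e^{\lambda L_0}$, so each row of $A_0$ has squared Euclidean norm at most $1+e^{2\lambda L_0}$.
These two facts and the concavity of the logarithm give
\begin{equation}\label{eq:det}
\sum_i\log^+\frac1{s_i}\le\sum_i\log^+s_i\le\frac12\sum_i\log(1+s_i^2)\le\frac{M'}2\log\bigl(2+e^{2\lambda L_0}\bigr)\le nT\Bigl(\lambda+\frac1{L_0}\Bigr).
\end{equation}
The numbers $\log\Gamma_j$ form a geometric sequence with ratio $8/7$, so each partial sum is at most $8$ times its last term.
Hence, for each $i$,
\[
\sum_{j:\ \sigma_j>s_i}\log\Gamma_j\le\frac8{3r-2}\log^+\frac1{s_i}\le\frac4r\log^+\frac1{s_i}.
\]
Together with \eqref{eq:mono} and \eqref{eq:det}, this proves \eqref{eq:budget}.

\emph{Step 3: One refinement.}
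Let $j<J$, and let $E\subset K$ be a nonempty set on which $d_j$ is constant and for which $Z:=z^j(E)$ has diameter at most $\eps_j$.
Write $\Gamma:=\Gamma_j$, and put
\[
\Lambda:=\Gamma/4,\qquad\rho:=\Gamma^{-3r-1},\qquad\tau:=\Gamma^{-6r}/2.
\]
Fix $z^*\in Z$.
Since $2\eps_j<1/\Lambda$, Lemma~\ref{lem:flow} and \eqref{eq:scales} give $\|D^lG_j\|\le l!\,\Lambda^l$ for $2\le l\le r$ on the ball of radius $2\eps_j$ about $z^*$.
Let $P$ be the Taylor polynomial of $G_j$ of degree $r-1$ at $z^*$.
For $x\in E$, $z=z^j(x)$, and $|u|\le\rho$, we have $G_j(z)=0$ and thus
\begin{align*}
|P(z+u)-A_j(x)u|&\le|P(z+u)-G_j(z+u)|+|G_j(z+u)-A_j(x)u|\\
&\le(2\Lambda\eps_j)^r+\Lambda^2\rho^2=\Bigl(2^{-r}+\frac1{16}\Bigr)\Gamma^{-6r}\le\tau.
\end{align*}
Moreover, $\rho\le\Gamma^{-10}\le\eps_j/(4\Gamma)$ and $2\Gamma\tau/\rho=\sigma_j$.
By Lemma~\ref{lem:refine}, $E$ splits into at most $(3200r)^{M_j}\Gamma_j^{d_j}$ sets whose images under $z^j$ have diameter at most $\eps_{j+1}$.
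The same diameter bound holds for their images under $z^{j+1}$.

\emph{Step 4: Counting.}
Start with a subset of $K$ of $T$-diameter at most $\eps$.
Divide it according to the values of $(d_0,\dots,d_{J-1})$ into at most $\prod_{j<J}(M_j+1)\le\prod_{j<J}2^{M_j}$ classes.
In each class, apply Step~3 for $j=0,\dots,J-1$.
The resulting sets have diameter at most $\eps_J$ at the times of level $J$.
By Gr\"onwall's inequality, their $T$-diameter is at most $e^{aL_J}\eps_J\le\Gamma_J^{-6}$.
Since $\sum_{j<J}M_j\le n(16T/L_0+J)$, the bound \eqref{eq:budget} yields
\[
\log\frac{N(f,t_0,\Gamma_J^{-6},T,K)}{N(f,t_0,\eps,T,K)}
\le n\Bigl(\frac{16T}{L_0}+J\Bigr)\log(6400r)+n\sum_{j<J}\log\Gamma_j+\frac{4nT}{r}\Bigl(\lambda+\frac1{L_0}\Bigr).
\]
Divide by $T$, let $T\to\infty$, and then let $J\to\infty$.
As $1/L_0=28a/\log(1/\eps)$ and $r\ge3$, we obtain \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sample} and Theorem~\ref{thm:main}}\label{ssec:pf-main}
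We show that the trajectories of a small sample of subsystems determine the inputs of nearly all the others to high accuracy.
The sampling argument is a form of Maurey's empirical method \cite{Pisier}.

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Here $C$ denotes constants that depend only on $a$, $b$, $k$, and $X$.
Fix an interval $\mathcal I=[s,s+L]$, and put
\[
\gamma:=\frac{\eps e^{-aL}}2,\qquad q_{\mathcal I}:=\frac1{mL}\int_{\mathcal I}\sum_{i,j=1}^m w_{ij}^2\,dt,\qquad p:=q_{\mathcal I}^{1/3}.
\]

\emph{Step 1: Describing single paths.}
There is a finite set $\mathcal P$ of $b$-Lipschitz paths $\mathcal I\to X$, with $\log|\mathcal P|\le CL/\gamma$, such that every such path is uniformly within $\gamma$ of a member of $\mathcal P$.
Indeed, at time steps $\gamma/(4b)$, record the cell containing the path in a grid of side $\gamma/4$.
After the first record, there are at most $3^k$ choices per step.
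Paths with the same records stay within $\gamma$ of each other, and we keep one path for each sequence of records.

\emph{Step 2: Sampling.}
Fix a trajectory $x(\cdot)$ of \eqref{eq:net} in $X^m$, and suppose first that $p>0$.
Let $S$ contain each $j\in\{1,\dots,m\}$ independently with probability $p$.
Define
\[
\zeta_i:=w_{i0}+\frac1p\sum_{j\in S}w_{ij},\qquad
v_i:=w_{i0}\,g_i^{\nu_i}(t,x_i)+\frac1p\sum_{j\in S}w_{ij}\,g_i(t,x_i,x_j),
\]
and $e_i:=|\dot x_i-v_i|+b|\zeta_i-1|$.
For almost every $t$, we have $\E\zeta_i=1$ and $\E v_i=\dot x_i$.
The variances of $b\zeta_i$ and of each coordinate of $v_i$ are at most $b^2p^{-1}\sum_{j=1}^mw_{ij}^2$.
Hence
\[
\E e_i\le2\sqrt k\,b\,\Bigl(\frac1p\sum_{j=1}^mw_{ij}^2\Bigr)^{1/2},
\qquad
\E\sum_{i=1}^m\int_{\mathcal I}e_i\,dt\le2\sqrt k\,b\,mL\,q_{\mathcal I}^{1/3},
\]
where the second bound uses the Cauchy--Schwarz inequality.
Let $E:=\{i:\int_{\mathcal I}e_i\,dt>\gamma\}$.
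By Markov's inequality, there is a choice of $S$ for which
\begin{equation}\label{eq:few}
|S|+|E|\le mq_{\mathcal I}^{1/3}\Bigl(1+\frac{2\sqrt k\,bL}{\gamma}\Bigr)\le\frac{CL}{\gamma}\,mq_{\mathcal I}^{1/3}.
\end{equation}
Fix this choice.
For $j\in S\cup E$, choose $\hat x_j\in\mathcal P$ within $\gamma$ of $x_j$.

\emph{Step 3: Replacing neighbors by inputs.}
With $\delta_z$ denoting the unit mass at $z$, define the inputs
\[
\hat\nu_i:=\frac1{\zeta_i}\Bigl(w_{i0}\,\nu_i+\frac1p\sum_{j\in S}w_{ij}\,\delta_{\hat x_j}\Bigr)
\]
on $\mathcal I$, and put $\hat\nu_i:=\nu_i$ where $\zeta_i=0$.
These inputs depend on the trajectory only through $S$ and $(\hat x_j)_{j\in S}$.
If $x_j$ were used in place of $\hat x_j$, the resulting velocity $v_i'$ at $x_i$ would satisfy $v_i=\zeta_iv_i'$ and $|v_i'|\le b$, so that $|\dot x_i-v_i'|\le e_i$.
Therefore,
\[
|\dot x_i-g_i^{\hat\nu_i}(t,x_i)|\le e_i+a\gamma.
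\]
Let $y_i$ solve $\dot y_i=g_i^{\hat\nu_i}(t,y_i)$ with $y_i(s)=x_i(s)$.
For $i\notin E$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:close}
|x_i(t)-y_i(t)|\le\gamma e^{aL}+\gamma(e^{aL}-1)\le\eps\qquad\forall\,t\in\mathcal I.
\end{equation}
The Lipschitz constant $a$ applies throughout because $\eps<1/R$.
If $p=0$, then \eqref{eq:few} and \eqref{eq:close} hold with $S=E=\emptyset$ and $\hat\nu_i=\nu_i$.

\emph{Step 4: Counting.}
For each $i$ and each input $\hat\nu_i$, fix a cover of $X$ by at most $\bar N(g_i,\eps,L)$ sets of $L$-diameter at most $\eps$ for $g_i^{\hat\nu_i}$ with initial time $s$.
Label the trajectory $x$ by $S$, $E$, the paths $(\hat x_j)_{j\in S\cup E}$, and, for each $i\notin E$, a member of this cover that contains $x_i(s)$.
Consider two trajectories with the same label.
Their components in $E$ stay within $2\gamma$ of each other on $\mathcal I$, and by \eqref{eq:close} the other components stay within $3\eps$.
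By \eqref{eq:few}, the logarithm of the number of labels is at most
\[
m\log4+\sum_{i=1}^m\log\bar N(g_i,\eps,L)+\frac{CL^2}{\gamma^2}\,mq_{\mathcal I}^{1/3}.
\]
Cover $[t_0,t_0+T]$ by $\lceil T/L\rceil$ consecutive intervals of length $L$, and add these bounds.
By concavity, the upper limit of the average of $q_{\mathcal I}^{1/3}$ over these intervals is at most $q^{1/3}$.
Since $L/\gamma^2\le4e^{3aL}/(a\eps^2)$, we obtain \eqref{eq:sample}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the $C^r$ statement.
As $\mathcal G$ is finite, its members have common constants $a$, $b$, and $R$.
Choose $\eps>0$ such that $3\eps\le(8R)^{-14}$ and $kC_0a\log r/\log(1/(3\eps))\le\eta/3$.
Next, choose $L\ge1$ such that
\[
\frac1L\log\bigl(4\bar N(g,\eps,L)\bigr)\le\bar h(g)+\frac\eta3\qquad\forall\,g\in\mathcal G.
\]
Finally, choose $\delta>0$ such that $C_1e^{3aL}\eps^{-2}\delta^{1/3}\le\eta/3$.
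None of these choices depends on the interconnection.
Theorem~\ref{thm:tail}, with $n=km$, $\lambda=a$, and resolution $3\eps$, and Proposition~\ref{prop:sample} now give
\[
h(f,t_0,X^m)\le\sum_{i=1}^m\bar h(g_i)+\eta m+\frac{4kam}r.
\]
For smooth subsystems, apply this with $\eta/2$ in place of $\eta$ and with $r\ge\max\{3,8ka/\eta\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff} and Propositions~\ref{prop:finite} and~\ref{prop:code}}\label{ssec:pf-lower}
We take $t_0=0$.
Let $W$ be a symmetric stochastic matrix with zero diagonal.
A \emph{$\gamma$-matching} is a collection of disjoint pairs $\{i,i'\}$ with $w_{ii'}\ge\gamma$, such that each matched index gives total weight at most $\gamma/4$ to the matched indices other than its partner.

Give the two members of each pair the types $0$ and $1$.
In round $l=0,1,\dots$, the indices of type $l\bmod2$ are \emph{receivers}, and the other matched indices are \emph{senders}.
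The senders keep their values, and each receiver performs the update
\begin{equation}\label{eq:round}
y_i\leftarrow y_i+\kappa\sum_{\text{senders }j}w_{ij}\sin(\pi\ell y_j),
\end{equation}
where $\ell\ge3$ is an integer.
The next lemma uses the anti-integrability argument of Aubry and Abramovici \cite{AA}.

\begin{lem}\label{lem:pairs}
Consider a $\gamma$-matching with $n_0$ pairs, and let $\kappa\ge4/\gamma$.
For each $J\ge1$, there are $(\ell-1)^{n_0J}$ orbits of $J$ rounds of \eqref{eq:round} that stay in $[0,1]^{2n_0}$, any two of which are at distance at least $2/(3\ell)$ at the start of some round.
\end{lem}

\begin{proof}
Write $y_j^l$ for the value of the sender $j$ in round $l$, where $0\le l<J$.
Set the initial values $y_i^{-1}$ of the first receivers and the final values $y_i^J$ of the last receivers equal to $1/2$.
The update of the receiver $i$ in round $l$ is equivalent to
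\begin{equation}\label{eq:anti}
\sin(\pi\ell y_{i'}^l)=\frac1{w_{ii'}}\Biggl(\frac{y_i^{l+1}-y_i^{l-1}}\kappa-\sum_{\text{senders }j\ne i'}w_{ij}\sin(\pi\ell y_j^l)\Biggr).
\end{equation}
Choose any symbols $c_j^l\in\{1,\dots,\ell-1\}$, and restrict the unknowns to the intervals $|\ell y_j^l-c_j^l|\le1/6$, which lie in $[0,1]$.
The right-hand side of \eqref{eq:anti} then lies in $[-1/2,1/2]$.
The left-hand side maps the interval of $y_{i'}^l$ homeomorphically onto $[-1/2,1/2]$.
Solving for $y_{i'}^l$ thus defines a continuous self-map of the product of the intervals, and Brouwer's theorem gives an orbit.
Intervals with different symbols are at distance at least $2/(3\ell)$.
\end{proof}

To realize \eqref{eq:round} in continuous time, let $X=[-1,4]$.
For $\alpha\in\{0,1\}$, fix a $C^\infty$ function $\chi_\alpha$ that equals $1$ on $[2\alpha,2\alpha+1]$ and is supported in $(2\alpha-\frac12,2\alpha+\frac32)$.
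A matched index of type $\alpha$ has the state $x_i=y_i+2\alpha$.
All unmatched indices are given the state $-1$.

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Theorem~\ref{thm:main} shows that (i) implies (ii), and Lemma~\ref{lem:scalar} shows that (ii) implies (iii).
Suppose that (i) fails, so that $q_l\ge2\gamma>0$ along a subsequence.
Let $W$ be a matrix of size $m$ in this subsequence.

Call $\{i,j\}$ a heavy edge if $w_{ij}\ge\gamma$.
Since $\sum_jw_{ij}^2\le\max_jw_{ij}$, at least $\gamma m$ indices lie on heavy edges.
Each index lies on at most $1/\gamma$ of them.
Take a maximal collection of disjoint heavy edges.
Every index on a heavy edge is joined by a heavy edge to an endpoint of this collection, so the collection has at least $\gamma^2m/2$ edges.

Keep each of these edges independently with probability $\gamma/16$.
Given that an edge is kept, the expected total weight from its endpoints to the endpoints of the other kept edges is at most $\gamma/8$.
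Discard the edge if this weight exceeds $\gamma/4$, which happens with conditional probability at most $1/2$.
The remaining edges form a $\gamma$-matching, and for some outcome there are $n_0\ge\gamma^3m/64$ of them.

For $\alpha=\lfloor t\rfloor\bmod2$, define
\[
g(t,y,z):=\frac4\gamma\,\chi_\alpha(y)\,\chi_{1-\alpha}(z)\sin(3\pi z).
\]
This is a smooth periodic subsystem that depends only on $\gamma$.
The unmatched subsystems stay at $-1$ and have no effect on the others.
In each unit time interval, the senders are at rest, and a receiver moves with constant velocity as long as $y_i\in[0,1]$.
Hence every orbit in Lemma~\ref{lem:pairs}, with $\ell=3$ and $\kappa=4/\gamma$, extends by linear interpolation to a trajectory of the interconnection.
The entropy is therefore at least $n_0\log2\ge(\gamma^3m/64)\log2$, so (iii) fails.
\end{proof}

The next construction follows the mechanism of Misiurewicz \cite{Mis}, in which an oscillation that is small in $C^r$ is amplified by a long expansion.

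\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Given $\ell\ge3$, put $\tau_\ell:=(r+1)\log\ell$.
A round with receivers of type $\alpha$ consists of three phases, of lengths $\tau_\ell$, $1$, and $\tau_\ell$, in which $g(t,y,z)$ equals
\[
-\chi_\alpha(y)(y-2\alpha),\qquad
\ell^{-r}\chi_\alpha(y)\,\chi_{1-\alpha}(z)\sin(\pi\ell z),\qquad
\chi_\alpha(y)(y-2\alpha),
\]
respectively.
These functions and their first derivatives are bounded by absolute constants, and their derivatives up to order $r$ are bounded independently of $\ell$.
The round performs the update \eqref{eq:round} with $\kappa=e^{\tau_\ell}\ell^{-r}=\ell$, provided that the old and new values lie in $[0,1]$.
Indeed, in that case $y_i$ stays in $[0,1]$ through all three phases.

Divide time into epochs, each consisting of rounds of alternating type with a single value of $\ell$.
Let every $\ell\ge3$ occur in infinitely many epochs, and let the $j$-th epoch be at least $j$ times as long as all earlier ones together.
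This defines a $C^r$ subsystem $g$, and $\bar h(g)=0$ by Lemma~\ref{lem:scalar}.

Split the $m$ indices into two halves.
Join every index to the whole opposite half and to one partner in its own half, with equal weights $\gamma:=1/(m/2+1)$.
Then $q=\gamma\le2/m$, and the $m/4$ pairs in the first half form a $\gamma$-matching.
Since $g$ vanishes for $y$ near the endpoints of $X$, the solution maps take $X^m$ onto itself.
Thus, every state of $X^m$ is available at the start of every epoch.
Fix $\ell\ge4/\gamma$ and apply Lemma~\ref{lem:pairs} to the epochs with this value.
Letting the horizon run through the ends of these epochs gives
\[
h(f,0,X^m)\ge\frac m4\cdot\frac{\log(\ell-1)}{2(r+1)\log\ell+1}.
\]
It remains to let $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
Let $M:=m/2$.
By Hoeffding's inequality, a Hamming ball of radius $M/4$ in $\{0,1\}^M$ has at most $2^Me^{-M/8}$ points.
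The greedy (Gilbert--Varshamov) construction therefore gives a code $\mathcal C\subset\{0,1\}^M$ with $|\mathcal C|\ge e^{M/8}$ and pairwise Hamming distances at least $M/4$.
Fix a $C^\infty$ function $\psi:\R\to[0,1]$ that equals $1$ on $[0,1/64]$ and $0$ on $[1/25,\infty)$.
Define
\[
\Psi(y):=\sum_{c\in\mathcal C}\psi\bigl(|y-c|_2^2/M\bigr)\,c,\qquad y\in\R^M.
\]
The summands have disjoint supports, and $\Psi(y)=c$ whenever $|y-c|\le1/8$.
On $[-2,3]^M$, the function $|y-c|_2^2/M$ has partial derivatives of size at most $6/M$, and its first two derivatives have norms at most $6$ and $2$.
Hence each derivative of $\Psi$ is bounded there independently of $M$, and $|\partial\Psi_i/\partial y_j|=O(1/M)$.

Let $\chi$ be a $C^\infty$ function that equals $1$ on $[0,1]$ and is supported in $(-1,2)$.
For $x=(y,z)\in\R^M\times\R^M$, set
\begin{align*}
\dot y&=0,&\dot z_i&=-3\chi(z_i)\bigl(z_i-\Psi_i(y)\bigr)&&\text{if $\lfloor t\rfloor$ is even},\\
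\dot z&=0,&\dot y_i&=3\chi(y_i)\bigl(y_i-\Psi_i(z)\bigr)&&\text{if $\lfloor t\rfloor$ is odd}.
\end{align*}
This system leaves $K$ invariant and satisfies the stated bounds.

For $c\in\mathcal C$, let $Q_c:=c+e^{-3}([0,1]^M-c)\subset[0,1]^M$.
Suppose that $y\in Q_c$ and $z\in[0,1]^M$ at the start of a period.
In the first phase, $\Psi(y)=c$, and $z$ moves within $[0,1]^M$ to a point at distance at most $e^{-3}$ from $c$.
In the second phase, $\Psi(z)=c$, and $y$ moves to $c+e^3(y-c)$.
This last map takes $Q_c$ onto $[0,1]^M$.
Hence every finite sequence of cubes $Q_c$ is visited by some trajectory at the times $0,2,4,\dots$.
Distinct cubes are at distance greater than $1/2$, so $h(f,0,K)\ge\frac12\log|\mathcal C|\ge m/32$.
\end{proof}

\section{Conclusion}\label{sec:end}
For smooth subsystems from a finite family, coupled pairwise on a compact invariant set, we bounded the entropy of the interconnection by the entropies of its subsystems under external inputs.
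The error per subsystem vanishes with the concentration of the weights, at any coupling strength.
For constant symmetric weights without self-loops, vanishing concentration is also necessary.
Smoothness and pairwise coupling cannot be dropped.

Three questions remain open.
Corollary~\ref{cor:exact} is exact over networks with exogenous inputs, but a given closed network may have smaller entropy, because its subsystems receive only the inputs that the network generates.
We have not determined the entropy per subsystem in that case.
We also have no necessary and sufficient condition for directed networks.
Finally, we do not know the optimal rate in \eqref{eq:kuramoto}.

\appendix
\section{Proofs of technical lemmas}
\subsection{Proofs of Lemmas~\ref{lem:periodic} and~\ref{lem:scalar}}\label{apx:sub}
\begin{proof}[Proof of Lemma~\ref{lem:periodic}]
Clearly $\bar h(g)\ge h(g^\nu,t_0,X)$ for every $\nu$.
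For the converse, we use the compactness argument of \cite[Th.~17]{Bowen}.
Let $\tau$ be a period of $g$, and fix $c>\sup_\nu h(g^\nu,t_0,X)$ and $\eps>0$.
The inputs form a compact metrizable space in the weak-star topology of relaxed controls on bounded time intervals \cite[Ch.~IV]{Warga}.
By the Arzel\`a--Ascoli theorem and uniqueness, the solutions of \eqref{eq:driven} depend continuously on the input, uniformly over initial states in $X$ and bounded time intervals.

For each $\nu$, choose a positive multiple $L_\nu$ of $\tau$ such that $N(g^\nu,t_0,\eps/2,L_\nu,X)\le e^{cL_\nu}$.
Then $N(g^{\nu'},t_0,\eps,L_\nu,X)\le e^{cL_\nu}$ for all $\nu'$ in a neighborhood of $\nu$.
Take a finite subcover, and let $L^*$ be the largest of the corresponding lengths.

Now consider any input and any interval $[s,s+L]$.
Start at the first time in $t_0+\tau\Z$ that is at least $s$.
Shift the input back to $t_0$, find a member of the subcover that contains it, advance by the corresponding $L_\nu$, and repeat.
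This divides $[s,s+L]$ into intervals whose covering numbers are at most $e^{cL_\nu}$, and at most two remaining intervals of length at most $L^*$.
By forward invariance, $\bar N(g,\eps,L)\le\bar N(g,\eps,L^*)^2e^{cL}$.
Hence $\bar h(g)\le c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Mark $O(1/\eps)$ points that cut $X$ into arcs of diameter at most $\eps/2$.
Sample $[s,s+L]$ at time steps $\eps/(4b)$.
The solution maps of \eqref{eq:driven} are continuous and injective on $X$.
The preimages of the marked points at all sampling times therefore cut $X$ into $O(L/\eps^2)$ closed arcs.
At each sampling time, each of these is mapped into one of the original arcs.
Its $L$-diameter is thus at most $\eps/2+2b\cdot\eps/(4b)=\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cube}}\label{apx:cube}
We first recall a counting argument from \cite{MV}, which extends Pajor's proof of the Sauer--Shelah lemma.
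Let $\mathcal A\subset\Z^{M'}$ be finite and nonempty.
Say that $\mathcal A$ \emph{surrounds} a pair $(I,c)$, with $c\in(\Z+\frac12)^I$, if the vectors $\alpha_I-c$, $\alpha\in\mathcal A$, take all $2^{|I|}$ sign patterns.
The empty pair is always surrounded.

We claim that $\mathcal A$ surrounds at least $|\mathcal A|$ pairs.
This is clear for a singleton.
Otherwise, split $\mathcal A$ into two nonempty parts by a hyperplane $\alpha_i=c_i$ with $c_i\in\Z+\frac12$.
A pair surrounded by either part is surrounded by $\mathcal A$.
A pair surrounded by both parts does not involve $i$.
Adjoining $(i,c_i)$ to it gives a further pair, which is surrounded by $\mathcal A$ and by neither part.
The claim follows by induction on $|\mathcal A|$.

We turn to the lemma.
If $d=M$, take $I=\emptyset$.
Otherwise, let $\zeta$ be a standard Gaussian vector in the span of the $M-d$ left singular vectors of $A$ whose singular values are at least $\Gamma$.
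Put $u:=\Gamma A^+\zeta$, where $A^+$ is the pseudoinverse, so that $Au=\Gamma\zeta$.
All coordinates of $u$ and $\zeta$ have variance at most one.
\v{S}id\'ak's inequality \cite{Sidak} states that, for centered jointly Gaussian variables, the probability that all of them lie in $[-1,1]$ is at least the product of the individual probabilities.
Hence, with probability at least $(2/3)^{2M}$, the vector $\Gamma\zeta$ lies in the symmetric convex compact set
\[
Y:=AB^M\cap\Gamma B^{M'}.
\]
On the other hand, the probability that $\Gamma\zeta$ lies in a unit cube with center $y$ is at most
\[
e^{M/8}\,\E e^{-|\Gamma\zeta-y|_2^2/2}\le e^{M/8}\,\Gamma^{-(M-d)}.
\]
Therefore, $Y$ meets at least $3^{-M}\Gamma^{M-d}$ cells of the integer grid.
Sorting the cells by residues modulo $3$, we find $\beta\in\{0,1,2\}^{M'}$ such that
\[
\mathcal A:=\bigl\{\alpha\in\Z^{M'}:Y\cap(3\alpha+\beta+[0,1)^{M'})\ne\emptyset\bigr\}
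\]
has at least $9^{-M}\Gamma^{M-d}$ elements.

Each coordinate of $\mathcal A$ varies by at most $(2\Gamma+1)/3\le\Gamma$.
For a given $I$, there are thus at most $\Gamma^{|I|}$ surrounded pairs.
Take a surrounded pair $(I,c)$ with $|I|$ maximal.
The claim gives $2^M\Gamma^{|I|}\ge9^{-M}\Gamma^{M-d}$, that is, $\Gamma^{M-|I|}\le18^M\Gamma^d$.

Put $c_i':=3c_i+\beta_i+\frac12$ for $i\in I$.
For every choice of signs, $Y$ contains a point $y$ with $\pm(y_i-c_i')\ge1$ for all $i\in I$.
Hence
\[
\max_{y\in Y}\langle v,y_I\rangle\ge\langle v,c'\rangle+|v|_1\qquad\forall\,v\in\R^I.
\]
The left-hand side is even in $v$, so it is at least $|v|_1$, which is the support function of $[-1,1]^I$.
Thus, $[-1,1]^I\subset\{y_I:y\in Y\}\subset A_IB^M$.
\qed

\subsection{Proof of Lemma~\ref{lem:flow}}\label{apx:flow}
Let $\dist(v,\xi(s,t_0,K))<1/\Lambda$.
By Gr\"onwall's inequality, the solution from $v$ stays within $e^{aL}/\Lambda<1/R$ of a trajectory from $K$ on $[s,s+L]$.
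Thus, \eqref{eq:smooth} applies along it, and the solution map is $C^r$ near $v$.
Put $c_l(t):=\|D_v^l\xi(s+t,s,v)\|/l!$.
Differentiating the integral equation for $\xi$ and using Fa\`a di Bruno's formula, we obtain
\[
c_l(t)\le c_l(0)+\int_0^t\sum_{j=1}^laR^{j-1}\sum_{l_1+\dots+l_j=l}c_{l_1}(t')\cdots c_{l_j}(t')\,dt',
\]
where all $l_i\ge1$, $c_1(0)=1$, and $c_l(0)=0$ for $l\ge2$.

Consider the scalar equation $\dot y=ay/(1-Ry)$ with $y(0)=y_0$.
The Taylor coefficients of $y(t)$ in $y_0$ at zero satisfy the same relations with equality.
By induction on $l$ and Gr\"onwall's inequality, they dominate the $c_l(t)$.
For complex $y$ with $|y|\le1/(2R)$, we have $|\dot y|\le2a|y|$.
Hence $y(L)$ is holomorphic in $y_0$ and bounded by $1/(2R)\le1$ on the disc $|y_0|<1/\Lambda$.
Cauchy's estimate gives $c_l(L)\le\Lambda^l$.
\qed

\end{document}
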